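# Identifiability of Flow Distributions from Link Measurements when the Routing is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theorems for traffic tomography take the routing matrix as given. We ask whether it is needed. Assuming that characteristic functions vanish on no open set, we show that the distribution of a flow is determined, up to a shift, by measurements at its two end nodes alone in three settings: (i) independent nonnegative flows under any loop-free routing; (ii) independent flows, Gaussian ones included, on an acyclic graph or under minimum weight routing with unknown symmetric weights; (iii) dependent forward and reverse flows with non-constant difference, under balanced single-path minimum weight routing with unknown symmetric weights. For asymmetric weights with unique shortest paths and independent non-constant flows between all pairs, the classical rank condition implies that the full link data determine both routing and flow distributions. Finally, for Gaussian flows in setting (iii) with well-conditioned covariances, on $n$ nodes of bounded degree, the worst-case number of samples needed is of order $n^4$, and of order $n^3$ if all flows are independent. These orders are the same with and without knowledge of the routing.

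## 1 Introduction

Traffic tomography seeks the distribution of origin-destination flow volumes $X$ from link volumes $Y=AX$. The two inputs to this problem are of different kinds. A link volume is a counter that can be read at one router. The routing matrix $A$ describes the entire network: its topology, its link weights, and the way each router breaks ties and splits traffic. This information may be out of date or held by another operator. On a road network it is set by the drivers.

Suppose then that an observer has the link counters at two routers $u$ and $v$, and no description of the network between them. Each counter mixes the traffic from $u$ to $v$ with an unknown collection of other flows, many of them in transit. Can the observer determine the distribution of the flow from $u$ to $v$?

We show that this is possible under the same routing assumptions that Singhal and Michailidis [11] use for a known matrix $A$. The reason is that the columns of a routing matrix obey flow conservation, whatever the routing is.

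### 1.1 Literature Review

For known $A$, identifiability was proved by Vardi [16] for Poisson flows and by Cao et al. [2] for Gaussian flows. Hazelton [7] extended Vardi's result to other integer-valued distributions. For independent flows the central condition is full column rank of the matrix $B(A,A)$, whose rows are the entrywise products of pairs of rows of $A$. Chen, Cao and Bu [3] showed that for binary $A$ this condition identifies the distributions up to shifts, if the means exist and the characteristic functions are analytic or have no zeros. They conjectured that, in the analytic case, distinct non-zero columns suffice up to mean and variance.

Singhal and Michailidis [11], building on Soule et al. [14], allowed dependence between a flow and its reverse. They verified the corresponding rank condition for balanced minimum weight routing on symmetric graphs, and also treated acyclic and hierarchical graphs. Joint packet and byte models are developed further in [12]. In hierarchical graphs the end nodes carry no transit traffic, and the argument of [2, 11] already uses only the access links. The difficulty addressed here arises when they do carry transit traffic.

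Much less is known for unknown $A$. Jarrett and Wright [8] suggested that fluctuations in road counts might by themselves reveal origin-destination volumes. The closest work is that of Xia et al. [18], who estimate flows and routing jointly when each origin distributes its traffic in fixed proportions. They give simulations and a necessary counting condition for uniqueness. They also use conservation to recover individual flows from the total flow of one origin, a step that we borrow.

Independent component analysis recovers a mixing matrix with non-collinear columns, up to scale and order, when all links are observed and the flows are scalar, independent and non-Gaussian [4, 9]. Wang and Seigal [17] characterize the case of one Gaussian source. With two or more, an unrestricted mixing matrix is not identifiable. In the dual problem of delay tomography, routing has been recovered from path correlations [1] and from high order cumulants [13]. Our local results allow all flows to be Gaussian, and they hold even when the routing itself cannot be recovered (Section 6.1).

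### 1.2 Problem Formulation and Basic Notation

Let $G=(V,E)$ be a directed graph on $n$ nodes. Paths do not repeat nodes. The flow from $x$ to $y\ne x$ is a random vector $X_{xy}\in\mathbb R^K$, whose coordinates may be packet counts, byte counts or volumes at several times. It is divided in fixed proportions among paths from $x$ to $y$, and $a_{xy}(e)$ is the fraction that uses link $e$. Thus the vectors $a_{xy}$ are the columns of $A$, and
$$Y_e=\sum_{x\neq y}a_{xy}(e)X_{xy}.$$
A flow is *active* if it is not almost surely constant. Absent flows are set to zero. When $K=1$ we write $\sigma^2_{xy}=\operatorname{Var}(X_{xy})$.

Put $\partial_u(e)=1$ if $e$ leaves $u$, $\partial_u(e)=-1$ if $e$ enters $u$, and $\partial_u(e)=0$ otherwise. The links *at* $u$ are those with $\partial_u(e)\neq0$. Conservation states that
$$\sum_e\partial_u(e)\,a_{xy}(e)=\mathbf 1\{x=u\}-\mathbf 1\{y=u\}.\tag{1}$$
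Let $O_u$ and $I_u$ be the total volumes on the links leaving and entering $u$, transit traffic included. By (1), their difference does not depend on the routing:
$$D_u\equiv O_u-I_u=\sum_{w}(X_{uw}-X_{wu}).\tag{2}$$

We follow the terminology of [11]. Links have positive weights $\mathcal W(e)$, and $d(x,y)$ is the minimum weight of a path from $x$ to $y$. The graph is *symmetric* if each link $e$ has a reverse $\bar e$ of equal weight. A routing is *deterministic* if each flow uses one path $P_{xy}$, and it is then *balanced* if $P_{yx}$ is the reverse of $P_{xy}$. A *network* consists of a graph, a routing and a distribution for the flows.

**Definition 1** *The distribution of a flow, or of a pair of flows, is blindly identifiable in a class of networks from a given set of measurements if the following holds. Any two networks of the class in which these measurements have the same joint distribution assign it the same distribution up to a shift.*

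The two networks may have different weights and routings. When the measurements are taken at $u$ and $v$, even their graphs may differ away from these nodes. A tilde marks quantities of the second network.

To see the idea, take the line $1,2,3$ with links in both directions and independent scalar flows. The covariances of $D_1$ with the volumes on $(1,2)$, $(2,3)$, $(2,1)$ and $(3,2)$ are
$$\sigma_{12}^2+\sigma_{13}^2,\qquad \sigma_{13}^2,\qquad -\sigma_{21}^2-\sigma_{31}^2,\qquad-\sigma_{31}^2 .$$
The signs show which links carry traffic out of node 1. If we keep the positive values, and subtract what leaves node 2 from what enters it, we obtain $\sigma_{12}^2$.

### 1.3 Main Contributions

All results assume that the characteristic functions of the flows, or of the flow pairs, vanish on no open set. Moments are needed only for formulas that involve them.

For independent flows under any routing, the three totals $O_u,I_u,D_v$ determine the distribution of $X_{uv}$ up to a Gaussian factor, and up to a shift if flows are nonnegative (Proposition 1). In particular, the conjecture of [3] holds for routing matrices of networks whose links are all observed.

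The Gaussian factor is determined as well on acyclic graphs, and under minimum weight routing on symmetric graphs with any splitting of traffic (Proposition 2). One formula for the variance serves all these networks:
$$\sigma^2_{uv}=\sum_{f\text{ entering }v}\operatorname{Cov}(D_u,Y_f)_+\;-\sum_{f\text{ leaving }v}\operatorname{Cov}(D_u,Y_f)_+ ,\tag{3}$$
where $t_+=\max(t,0)$.

For asymmetric weights with unique shortest paths we compute the rank of $B(A,A)$. When it is full and all flows are independent and active, the link data determine the routing within this class (Proposition 3).

Our main result, Proposition 4, concerns the Independent Connections model under the routing hypotheses of Proposition 4 of [11]. The joint distribution of a flow and its reverse is blindly identifiable from the links at their end nodes. The two may depend on each other in any way that leaves their difference non-constant. Dependence of this generality was raised as a question in Section 7.1 of [11].

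Section 2 introduces the models and two lemmas. Sections 3 and 4 contain the identifiability results. Section 5 shows that, for Gaussian flows on networks of bounded degree, the blind formulas attain the optimal worst-case estimation rates. Section 6 gives counter-examples and open problems.

## 2 Modeling Framework

Write $\psi_Z$ for the characteristic function of a random vector $Z$.

**Definition 2** *A random vector $Z$ is regular if $\psi_Z$ is non-zero on a dense set.*

Regularity is preserved by independent sums, scalar multiples and permutations of coordinates. Gaussian and stable vectors are regular, as are those with analytic characteristic functions.

Every nonnegative vector is also regular. Indeed, in each variable separately $\psi_Z$ extends holomorphically to the upper half plane, continuously up to the real line. If it vanished on a box, the reflection principle, applied to one variable at a time, would give $\psi_Z\equiv0$. Some condition of this type is needed even for two links with known routing [3].

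We use two models.

1. *Independent Flows.* The $X_{xy}$ are independent and regular.
2. *Independent Connections.* The vectors $\mathbf X_{xy}=(X_{xy},X_{yx})$, one for each unordered pair of nodes, are independent and regular. A connection is active if $\mathbf X_{xy}$ is not constant, and we require that $N_{xy}=X_{xy}-X_{yx}$ is then not constant either.

The last requirement holds whenever $\mathbf X_{xy}$ has a positive definite covariance matrix, as in [11].

The first lemma provides a substitute for the sign of a covariance. For random vectors $U,W\in\mathbb R^K$ define
$$\gamma(U,W)=\sum_{k=1}^K\operatorname{Cov}(\arctan U_k,\arctan W_k).$$

**Lemma 1** *Let $U=\sum_j\alpha_jZ_j$ and $W=\sum_j\beta_jZ_j$, with independent $Z_j\in\mathbb R^K$ and real coefficients. Let $S$ be the set of $j$ for which $Z_j$ is not constant and $\alpha_j\beta_j\ne0$. If $S$ is empty, then $\gamma(U,W)=0$. If $S$ is non-empty and the products $\alpha_j\beta_j$, $j\in S$, have a common sign, then $\gamma(U,W)$ is non-zero and has that sign.*

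*Proof.* In the first case $U$ and $W$ are independent. In the second, since $\arctan$ is odd, we may take the sign to be positive. Replacing some $Z_j$ by $-Z_j$, we may assume $\alpha_j,\beta_j\ge0$ for all non-constant $Z_j$. Bounded non-decreasing functions of independent real variables have nonnegative covariance [5], so every term of $\gamma$ is nonnegative.

Choose $j\in S$ and a non-constant coordinate $Z_{jk}$. Given $Z_{jk}$, the covariance of $\arctan U_k$ and $\arctan W_k$ is again nonnegative. Their conditional means are strictly increasing functions of $Z_{jk}$, and so have positive covariance. Hence the $k$-th term is positive. $\square$

The first part of the next lemma is a version of Kotlarski's lemma [10]; see also [3, 6]. The second uses the method of finite differences [9]. We include the proofs because it matters that $\xi$ is unrestricted.

**Lemma 2** *Let $Z,\tilde Z$ be regular. Let $\Omega$ be the open dense set on which both characteristic functions are non-zero, and put $h=\psi_Z/\psi_{\tilde Z}$ on $\Omega$.*

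1. *Suppose $(Z+\xi,Z+\eta)\overset d=(\tilde Z+\tilde\xi,\tilde Z+\tilde\eta)$, where each of the triples $Z,\xi,\eta$ and $\tilde Z,\tilde\xi,\tilde\eta$ is independent and $\eta$ is regular. Then $Z\overset d=\tilde Z+c$ for a constant $c$.*
2. *Suppose that, whenever all seven arguments lie in $\Omega$,*
$$h(r+s+t)\,h(r)\,h(s)\,h(t)=h(r+s)\,h(r+t)\,h(s+t).\tag{4}$$
*Then $\psi_Z(t)=\psi_{\tilde Z}(t)\exp(ic^\top t-t^\top Qt/2)$ for a real vector $c$ and a real symmetric matrix $Q$.*

*Proof.* We use the following fact. If a function on a dense subset of Euclidean space takes equal values at any two points less than $\varepsilon$ apart, then it is constant. This holds because any two points of the subset are joined by a chain of such steps.

For the first claim, we have
$$\psi_Z(s+t)\psi_\xi(s)\psi_\eta(t)=\psi_{\tilde Z}(s+t)\psi_{\tilde\xi}(s)\psi_{\tilde\eta}(t).$$
Multiply by $\psi_{\tilde Z}(s)\psi_{\tilde Z}(t)$ and use the cases $t=0$ and $s=0$ of the same identity. This gives
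$$\big[\psi_Z(s+t)\psi_{\tilde Z}(s)\psi_{\tilde Z}(t)-\psi_{\tilde Z}(s+t)\psi_Z(s)\psi_Z(t)\big]\psi_\xi(s)\psi_\eta(t)=0.$$
For $s$ in a small ball, $\psi_\xi(s)\neq0$, and regularity of $\eta$ makes the bracket vanish for all $t$. Thus $h(s+t)=h(s)h(t)$ for small $s$ and $t,s+t\in\Omega$. By continuity $\log h$ is linear near zero. Since $h(-t)=\overline{h(t)}$, we get $h(t)=e^{ic^\top t}$ there with $c$ real. The fact above, applied to $h(t)e^{-ic^\top t}$, extends this to $\Omega$.

For the second claim, let $\ell=\log h$ near zero and $b(s,t)=\ell(s+t)-\ell(s)-\ell(t)$. By (4), $b$ is locally additive in each argument, so it is the restriction of a symmetric bilinear form. Then $\ell(t)-b(t,t)/2$ is locally additive, hence linear. Since $\ell(-t)=\overline{\ell(t)}$, we get $\ell(t)=ic^\top t-t^\top Qt/2$ with $c,Q$ real.

The function $g(t)=h(t)\exp(-ic^\top t+t^\top Qt/2)$ satisfies (4) and equals 1 near zero. Fix a small $t$. By (4), the ratio $g(r+t)/g(r)$ takes equal values at nearby points of the dense set $\Omega\cap(\Omega-t)$. It is therefore constant, and $r=0$ shows that the constant is 1. A second use of the fact gives $g\equiv1$. $\square$

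## 3 Identifiability results for independent flows

### 3.1 Arbitrary routing

**Proposition 1** *Consider two networks with Independent Flows and arbitrary routings, in which $(O_u,I_u,D_v)$ has the same distribution. Then*
$$\psi_{X_{uv}}(t)=\psi_{\tilde X_{uv}}(t)\exp(ic^\top t-t^\top Qt/2)$$
*for a real vector $c$ and a real symmetric matrix $Q$. If $X_{uv}$ and $\tilde X_{uv}$ are nonnegative, then $Q=0$.*

*Proof.* By (2), only $X_{uv}$ and $X_{vu}$ occur in both $D_u$ and $D_v$. A path from $v$ to $u$ never leaves $u$, while a path from $u$ to $v$ leaves it exactly once. Hence $X_{uv}$ has coefficient 1 in each of $O_u$, $D_u$ and $-D_v$, and every other flow is missing from at least one of them.

Let $\Psi(r,s,t)$ be the joint characteristic function of these three vectors, and consider
$$\frac{\Psi(r,s,t)\,\Psi(r,0,0)\,\Psi(0,s,0)\,\Psi(0,0,t)}{\Psi(r,s,0)\,\Psi(r,0,t)\,\Psi(0,s,t)}.$$
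By independence this is a product over flows. By regularity all its factors are defined and non-zero on an open dense set. A flow missing from one of the three vectors contributes the factor 1, so only $X_{uv}$ remains. Equating the expressions for the two networks gives (4) on a dense set, and then wherever it is defined, by continuity. Lemma 2 yields the first assertion.

Now let both flows be nonnegative and take $\theta\geq0$. If $\theta^\top Q\theta>0$, then $\theta^\top X_{uv}$ is distributed as $\theta^\top\tilde X_{uv}$ plus an independent non-degenerate normal variable. It would then be negative with positive probability. The case $\theta^\top Q\theta<0$ is excluded by exchanging the networks. So the form vanishes on the positive orthant, and $Q=0$. $\square$

*Remark:* For scalar flows with $k\ge3$ finite moments, the first paragraph of the proof and multilinearity of joint cumulants give
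$$\kappa_k(X_{uv})=-\operatorname{cum}(D_u,D_v,O_u,\dots,O_u),\tag{5}$$
with $k-2$ copies of $O_u$. For Poisson flows, the case $k=3$ returns the mean.

### 3.2 Minimum weight routing and acyclic graphs

**Definition 3** *A routing is separated if, for each node $u$, no link is used both by a flow with origin $u$ and by a flow with destination $u$.*

The second part of the following lemma is a form of Lemma 4(3) of [11].

**Lemma 3**

1. *Every routing on an acyclic graph is separated. So is every minimum weight routing on a symmetric graph, deterministic or not.*
2. *In a symmetric graph, if some minimum weight path contains $e$ and $f$, then no minimum weight path contains $\bar e$ and $f$.*

*Proof.* A link that violates separation lies on a closed walk through $u$, which an acyclic graph does not have. In a symmetric graph, $d(u,\cdot)$ strictly increases along minimum weight paths from $u$ and strictly decreases along those to $u$. This proves the first claim.

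For the second, suppose that minimum weight paths $P\ni e,f$ and $P'\ni\bar e,f$ both exist. Since paths do not repeat nodes, $e\neq f,\bar f$. Write $f=(y,z)$. On either path, the nodes up to $y$ are strictly closer to $y$ than to $z$, and the remaining nodes are strictly closer to $z$. Thus $e$ precedes $f$ in $P$ exactly when $\bar e$ precedes $f$ in $P'$. If both precede $f$, then $d(\cdot,y)$ strictly decreases along both $e$ and $\bar e$. If both follow $f$, then $d(z,\cdot)$ strictly increases along both. Neither is possible. $\square$

**Proposition 2** *In the class of networks with Independent Flows and separated routing, the distribution of $X_{uv}$ is blindly identifiable from $D_u$ and the volumes on the links at $v$. For scalar flows with finite variances, (3) holds.*

*Proof.* Let $E^+$ be the set of links at $v$ that carry an active flow with origin $u$. The flows common to $D_u$ and $Y_f$ either all have origin $u$ or all have destination $u$. By (2) and Lemma 1, a link $f$ at $v$ belongs to $E^+$ exactly when $\gamma(D_u,Y_f)>0$. The distribution of the measurements therefore determines $E^+$, and with it the joint distribution of $D_u$ and
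$$W=-\sum_{f\in E^+}\partial_v(f)\,Y_f .$$

An active flow $X_{uw}$ uses no link at $v$ outside $E^+$. By (1), its coefficient in $W$ is $\mathbf 1\{w=v\}$. By separation, no flow with destination $u$ occurs in $W$. Hence
$$D_u=X_{uv}+\xi,\qquad W=X_{uv}+\eta,$$
where $\xi$ is a combination of the other flows with an end at $u$, and $\eta$ is, up to a constant, a combination of flows with no end at $u$. The three terms are independent and regular, so Lemma 2 applies.

With finite variances,
$$\operatorname{Cov}(D_u,Y_f)=\sum_wa_{uw}(f)\sigma^2_{uw}-\sum_wa_{wu}(f)\sigma^2_{wu}.$$
At most one of the two sums is non-zero, so the positive part equals the first. Multiplying by $-\partial_v(f)$, summing over $f$ and using (1) gives (3). $\square$

### 3.3 Asymmetric weights

With asymmetric weights, $B(A,A)$ need not have full rank, as the directed ring in Section 7.2 of [11] shows. We now prove that, when shortest paths are unique, this is the only obstruction to blind identifiability from all links.

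Fix a strongly connected graph $G$. Let $\mathcal U(G)$ be the class of networks on $G$ with Independent Flows, all $n(n-1)$ of them active, routed by positive weights for which all minimum weight paths are unique. We call these paths *routes*. Every subpath of a route is a route. A pair of distinct links $\{e,f\}$ is *cyclic* if one route traverses $e$ before $f$ and another traverses $f$ before $e$.

**Proposition 3** *For a network in $\mathcal U(G)$ the following hold.*

1. *The dimension of the null space of $B(A,A)$ equals the number of cyclic pairs.*
2. *If $B(A,A)$ has full column rank, then every network in $\mathcal U(G)$ with the same distribution of $Y$ has the same routing matrix and, up to shifts, the same flow distributions.*

*Proof.* For a vector $z$ indexed by routes, put $\hat z(P)=\sum_{P'\supseteq P}z(P')$. The map $z\mapsto\hat z$ is triangular with unit diagonal, hence invertible. A route that contains $e$ and $f$ contains exactly one route whose end links are $e$ and $f$ (we allow $e=f$). So the entry of $B(A,A)z$ in row $(e,f)$ is the sum of $\hat z(P)$ over the routes $P$ with end links $\{e,f\}$. There are two such routes for a cyclic pair and at most one otherwise. Each route belongs to exactly one pair, and the first claim follows.

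For the second claim, the first network has no cyclic pair. By Lemma 1, two links lie on a common route exactly when $\gamma(Y_e,Y_f)>0$. This relation is therefore the same in both networks.

Call $(x,y)$ *bad* if $P_{xy}$ and $\tilde P_{xy}$ differ in their first or last link. If no pair is bad, the routings agree, by induction on the number of links in a route. Otherwise choose a bad pair that minimizes the round trip weight
$$\rho(x,y)=d(x,y)+d(y,x),$$
computed in the first network. Let $e=(x,x_1)$ and $f=(y_1,y)$ be the first and last links of $P_{xy}$.

Some route of the second network contains $e$ and $f$. If $e=f$, or if $e$ comes first, then the part of this route from $e$ to $f$ is $\tilde P_{xy}$, and $(x,y)$ is not bad. Hence $e\ne f$ and $f$ comes first. This means that $y_1\neq x_1$ and that $\tilde P_{y_1x_1}$ starts with $f$ and ends with $e$. The route $P_{y_1x_1}$ cannot do so, because $\{e,f\}$ is not cyclic in the first network. Thus $(y_1,x_1)$ is bad.

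For the same reason, the walk formed by $f$, $P_{yx}$ and $e$ is not the unique minimum weight path from $y_1$ to $x_1$. Therefore
$$\rho(y_1,x_1)<\mathcal W(f)+d(y,x)+\mathcal W(e)+d(x_1,y_1)=\rho(x,y),$$
which contradicts minimality. So the routings coincide.

We finish as in [3]. If a route $P$ has end links $e$ and $f$, the flows common to $Y_e$ and $Y_f$ are those whose routes contain $P$. Lemma 2 determines the distribution of their sum up to a shift. Proceeding from longer routes to shorter ones, we divide out the characteristic functions already found, which regularity permits. $\square$

*Remark:* If there is a cyclic pair, Gaussian flows are not identifiable even with $A$ known ([11], Proposition 1). The directed ring on four nodes has two cyclic pairs, so its matrix $B(A,A)$ has 12 columns and rank 10.

## 4 Identifiability in the Independent Connections Model

In this section the graph is symmetric and the routing is balanced, deterministic and of minimum weight. The variable $D_u$ is no longer enough, because it contains only the differences $N_{uw}$. We use those differences to learn how the links at $u$ are aligned with the links at $v$, and then combine the two directions of each link accordingly.

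Pair each link with its reverse. Since the routing is balanced,
$$\mathbf Y_e\equiv(Y_e,Y_{\bar e})=\sum_{(x,y):\,e\in P_{xy}}\mathbf X_{xy},\qquad F_e\equiv Y_e-Y_{\bar e}=\sum_{(x,y):\,e\in P_{xy}}N_{xy}.$$
Each connection occurs at most once in these sums.

**Proposition 4** *In the class of networks with Independent Connections and balanced deterministic minimum weight routing on a symmetric graph, the joint distribution of $(X_{uv},X_{vu})$ is blindly identifiable from the volumes on the links at $u$ and $v$.*

*Proof.* Call $P_{xy}$ active if its connection is. Write $e\sim f$ if some active path contains both $e$ and $f$. Let $E^+$ be the set of links at $v$ that lie on an active path with origin $u$.

*Step 1: the measurements determine $E^+$, and the relation $e\sim f$ for $e$ at $u$ and $f$ at $v$.* Fix $f$, and order each connection occurring in $F_f$ as $(x,y)$ with $f\in P_{xy}$. Then $N_{xy}$ has coefficient 1 in $F_f$.

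Its coefficient in $F_e$ is $1$ if $e\in P_{xy}$, is $-1$ if $\bar e\in P_{xy}$, and is 0 otherwise. By Lemma 3(2) the two signs do not both occur. Lemma 1 shows that $e\sim f$ exactly when $\gamma(F_e,F_f)>0$.

Its coefficient in $D_u$ is $1$ if $x=u$, is $-1$ if $y=u$, and is 0 otherwise. By Lemma 3(1) the two signs do not both occur. So $f\in E^+$ exactly when $\gamma(D_u,F_f)>0$.

*Step 2: isolating the connections of $u$ on one link.* For $f\in E^+$ define
$$U_f=\sum_{e\sim f}\partial_u(e)\,\mathbf Y_e,\qquad S_f=\sum_{w:\ P_{uw}\text{ active},\ f\in P_{uw}}\mathbf X_{uw}.$$
By Step 1, the joint distribution of $(U_f,\mathbf Y_f)$ is determined by that of the measurements.

Take an active path $P_{xy}$ containing $f$. Every link $e\in P_{xy}$ satisfies $e\sim f$. By Lemma 3(2), no link of $P_{yx}$ does. By (1), this connection therefore contributes to $U_f$ exactly
$$\sum_{e\in P_{xy}}\partial_u(e)\,\mathbf X_{xy}=\big(\mathbf 1\{x=u\}-\mathbf 1\{y=u\}\big)\mathbf X_{xy}.$$
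The case $y=u$ is excluded by Lemma 3(1), since $f\in E^+$. Consequently
$$U_f=S_f+\xi,\qquad \mathbf Y_f=S_f+\eta .$$
Up to constants, $\xi$ is a function of connections that do not occur in $\mathbf Y_f$, and $\eta$ is the sum of those that occur in $\mathbf Y_f$ but not in $S_f$. So $S_f,\xi,\eta$ are independent, and $S_f$ and $\eta$ are regular. The vector $\xi$ may contain terms such as $\mathbf X_{xy}+\mathbf X_{yx}$ and need not be regular, but Lemma 2 does not require this. Hence the distribution of $S_f$ is determined up to a shift.

*Step 3: conservation at $v$.* An active path from $u$ that passes through $v$ uses one link of $E^+$ entering $v$ and one leaving $v$. The path $P_{uv}$, if active, uses only an entering one. Thus, up to a factor $e^{ic^\top t}$,
$$\psi_{\mathbf X_{uv}}(t)\prod_{f\in E^+\text{ leaving }v}\psi_{S_f}(t)=\prod_{f\in E^+\text{ entering }v}\psi_{S_f}(t).$$
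Both products are determined up to such factors, and they are non-zero on a dense set. The result follows. $\square$

The variance formula (3) has a matrix analogue. Let $K=1$ and $\zeta=(1,-1)^\top$. For a $2\times2$ matrix $M$, put $\Pi(M)=M$ if $\zeta^\top M\zeta>0$, and $\Pi(M)=0$ otherwise. Write $\Sigma_{xy}=\operatorname{Cov}(\mathbf X_{xy})$ and $M_{ef}=\operatorname{Cov}(\mathbf Y_e,\mathbf Y_f)$.

**Corollary.** Under the assumptions of Proposition 4, for scalar flows with finite variances,
$$\Sigma_{uv}=-\sum_f\partial_v(f)\,\Pi(H_f),\qquad\text{where }H_f=\sum_e\partial_u(e)\,\Pi(M_{ef}).\tag{6}$$

*Proof.* Let $R$ exchange the two coordinates, so that $\mathbf X_{yx}=R\mathbf X_{xy}$ and $\zeta^\top R=-\zeta^\top$. Then
$$M_{ef}=\sum_{P_{xy}\ni e,f}\Sigma_{xy}+\sum_{P_{xy}\ni\bar e,f}R\,\Sigma_{xy}.\tag{7}$$
One of the sums is empty by Lemma 3(2), and each non-zero $\Sigma_{xy}$ has $\zeta^\top\Sigma_{xy}\zeta>0$. So $\Pi(M_{ef})$ is the first sum. By (1),
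$$H_f=\sum_{w:\,f\in P_{uw}}\Sigma_{uw}-\sum_{w:\,f\in P_{wu}}\Sigma_{wu}.\tag{8}$$
One of these sums is empty by Lemma 3(1), so $\Pi(H_f)$ is again the first. Now apply (1) at $v$. $\square$

## 5 Rates of estimation

Formulas (3) and (6) discard the routing matrix and most of the link data. We show that in the worst case this costs only a constant factor.

Consider networks as in Proposition 4, with $n$ nodes and at most $\Delta$ neighbors per node. Let the flows be scalar and jointly Gaussian, and let every $\Sigma_{xy}$ have its eigenvalues in $[1,2]$. Put $\nu=3$ for Independent Flows, where the $\Sigma_{xy}$ are diagonal, and $\nu=4$ for Independent Connections. We observe $T\ge2$ independent copies of $Y$.

Define $\hat\Sigma_{uv}$ by inserting sample covariances into (3), for both directions, in the first model, and into (6) in the second. Then truncate the entries to $[-2,2]$. Below, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm.

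**Proposition 5**

1. *For all such networks and all $u\neq v$,*
$$\mathbb E\|\hat\Sigma_{uv}-\Sigma_{uv}\|^2\le C_\Delta\min(1,n^\nu/T),$$
*where $C_\Delta$ depends only on $\Delta$.*
2. *For each $n\ge6$ there are a tree of maximum degree 3 and nodes $u,v$ with the following property. Any estimator of $\sigma^2_{uv}$, even one that uses $A$ and all link volumes, has mean squared error at least $c\min(1,n^\nu/T)$ for some flow distribution in the model. Here $c>0$ is an absolute constant.*

*Proof.* The sample covariance of jointly Gaussian $U,W$ has mean squared error at most $2\operatorname{Var}(U)\operatorname{Var}(W)/(T-1)$. Here $\operatorname{Var}(D_u)\le4n$ and $\operatorname{Var}(Y_f)\le n^2$. Formula (3) has at most $2\Delta$ terms and $t\mapsto t_+$ is 1-Lipschitz. This gives the bound $C_\Delta n^3/T$ for Independent Flows.

The map $\Pi$ is discontinuous, but it is stable at the true values. Let $M$ be one of the matrices (7) or (8), with $k$ terms in its sum. Then $\|M\|\le2k\le|\zeta^\top M\zeta|$. If $\Pi$ sets exactly one of $M$ and $\hat M$ to zero by its sign test, then
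$$\|M\|\le|\zeta^\top M\zeta|\le|\zeta^\top(\hat M-M)\zeta|\le2\|\hat M-M\|.$$
So in every case $\|\Pi(\hat M)-\Pi(M)\|\le3\|\hat M-M\|$. Using this twice, the error in (6) is at most $9\sum\|\hat M_{ef}-M_{ef}\|$, summed over $e$ at $u$ and $f$ at $v$. This gives the bound $C_\Delta n^4/T$. Truncation does not increase the error in any entry, and it supplies the minimum with 1.

For the second claim we use the two-point method [15]. Join $u$ to $v$, and attach two paths to each of them, every path having at least $m=\lfloor(n-2)/4\rfloor\ge n/9$ further nodes. Choose sets $V_1,V_2$ of $m$ nodes in the two branches at $u$, and sets $V_3,V_4$ of $m$ nodes in the two branches at $v$.

Let $a(S,S')$ be the average of $a_{xy}$ over $x\in S$ and $y\in S'$. Put
$$p=a(V_1,u),\qquad\bar p=a(u,V_1),\qquad q=a(v,V_3),\qquad\bar q=a(V_3,v).$$
Each of $p-\bar p$ and $q-\bar q$ has the form $Az$ with $|z|^2=2/m$. Splitting paths at $u$ and at $v$ respectively gives
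$$p+\bar p=a(V_1,V_2)+a(V_3,V_1)-a(V_3,V_2),$$
$$q+\bar q=a(V_3,V_4)+a(V_1,V_3)-a(V_1,V_4).$$
So each of these two vectors has the form $Az$ with $|z|^2=3/m^2$.

Set $\omega_u=\omega_v=1$ and $\omega=-1/m$ on $V_1\cup V_3$. Let $x$ range over $V_1\cup\{u\}$ and $y$ over $V_3\cup\{v\}$. Then $a_{xy}=a_{xu}+a_{uv}+a_{vy}$, with $a_{uu}=a_{vv}=0$. Write $p\odot q=pq^\top+qp^\top$. Since $\omega$ sums to zero on each side, only the terms involving both $x$ and $y$ survive in
$$\sum_{x,y}\omega_x\omega_y\,a_{xy}a_{xy}^\top=p\odot q.$$
In the same way, replacing $a_{xy}$ by $a_{yx}$ gives $\bar p\odot\bar q$, and replacing it by $a_{xy}+a_{yx}$ gives $(p+\bar p)\odot(q+\bar q)$.

Under the first hypothesis all flows are independent $N(0,3/2)$. Under the second, add $\delta\omega_x\omega_y\Lambda$ to $\Sigma_{xy}$ for the pairs above. Here $\Lambda=\operatorname{Diag}(1,-1)$ for Independent Flows, $\Lambda$ is the all-ones matrix for Independent Connections, and
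$$\delta=\tfrac18\min\big(1,\sqrt{m^\nu/T}\big).$$
Both hypotheses lie in the model, and their values of $\sigma^2_{uv}$ differ by $\delta$. The covariance of $Y$ changes by
$$\delta(p\odot q-\bar p\odot\bar q)=\tfrac\delta2\big[(p-\bar p)\odot(q+\bar q)+(p+\bar p)\odot(q-\bar q)\big]$$
for Independent Flows, and by $\delta(p+\bar p)\odot(q+\bar q)$ for Independent Connections. Since $\|z\odot z'\|_F\le2|z||z'|$, the change equals $A\Gamma A^\top$ for a symmetric $\Gamma$ with
$$\|\Gamma\|_F\le6\delta m^{-\nu/2}\le\tfrac34T^{-1/2}.$$

The two distributions of $Y$ are therefore the images under $A$ of $N(0,\frac32\mathrm{Id})$ and $N(0,\frac32\mathrm{Id}+\Gamma)$. The eigenvalues $\lambda_j$ of $\frac23\Gamma$ lie in $[-\frac12,\frac12]$. Applying $A$ cannot increase Kullback-Leibler divergence, so the divergence of the second sample distribution from the first is at most
$$\frac T2\sum_j\big(\lambda_j-\log(1+\lambda_j)\big)\le\frac T2\sum_j\lambda_j^2\le\frac18 .$$
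By Pinsker's inequality the total variation distance is at most $1/4$. Under one of the hypotheses, any estimator thus errs by at least $\delta/2$ with probability at least $3/8$. $\square$

## 6 Discussion and Concluding Remarks

Under the symmetric minimum weight routing of [11], the routing matrix can be dispensed with. Two routers suffice to identify the distribution of their connection, and in the Gaussian setting of Section 5 they attain the optimal worst-case rate. What does raise that rate, by a factor of $n$, is dependence between forward and reverse traffic. We close with the limits of these results.

### 6.1 Two counter-examples

*The routing need not be identifiable.* Take a four-node ring with unit weights. Attach leaves $x_1,x_2$ to one node and leaves $y_1,y_2$ to the opposite node. Let all flows be independent standard normal. Send the connections $x_1y_1$ and $x_2y_2$ along one side of the ring, and $x_1y_2$ and $x_2y_1$ along the other. Each leaf has one of these four connections on each side, so exchanging their sides leaves the covariance of $Y$ unchanged. Propositions 2 and 4 therefore cannot be proved by first recovering $A$.

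*Without minimum weight routing, knowledge of $A$ can be essential.* Take the ring $1,2,3,4$ with links in both directions, and the two families of clockwise paths
$$\mathcal P=\{(1,2,3,4),\,(2,3),\,(3,4,1),\,(4,1,2)\},$$
$$\tilde{\mathcal P}=\{(4,1),\,(3,4,1,2),\,(1,2,3),\,(2,3,4)\}.$$
Each family defines a balanced deterministic network with independent centered Gaussian flows. The flows along its paths have variance 1, and their reverse flows have variance 2. The flows between 1 and 2, and between 3 and 4, use the direct links and have variance 1.

On the links $(1,2),(2,3),(3,4),(4,1)$, both families give
$$\sum_P a_Pa_P^\top=\begin{pmatrix}2&1&1&1\\1&2&1&0\\1&1&2&1\\1&0&1&2\end{pmatrix},$$
where $a_P$ is the indicator vector of $P$. The same holds for the reversed paths. So $Y$ has the same distribution in the two networks, although $\sigma^2_{14}=1$ and $\tilde\sigma^2_{14}=2$.

Yet each network is identifiable once its routing is known. Among its six clockwise paths, each of the three with more than one link contains a pair of links shared with no other. The remaining three are distinct single links. The six matrices $a_Pa_P^\top$ are therefore linearly independent, and likewise for the reversed paths, so $B(A,A)$ has full rank. This also shows that the Gaussian factor in Proposition 1 cannot be removed.

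### 6.2 Random routing

Suppose that the routing fluctuates at random between measurement intervals, in such a way that (2) still holds and $\mathbb E[Y\mid X]=AX$. Then $D_u$ and $D_v$ are functions of $X$. The quantities $\operatorname{Cov}(D_u,Y_f)$ and $\operatorname{cum}(D_u,D_v,O_u)$ are therefore the same as under the fixed routing $A$. For independent flows, (5) with $k=3$ remains valid, and so does (3) if the average routing $A$ is separated.

### 6.3 Open problems

Proposition 3 uses all links and assumes independent flows. We do not know whether it has a version using only two routers, or a version for Independent Connections. The rates in Proposition 5 are worst-case over networks. On a particular network, knowledge of $A$ may reduce the error, and it would be useful to know for which topologies the gain is large.
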